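# Reliable Resource Allocation with Retries: An $O(\log\log n)$-Approximation and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Reliable Resource Allocation (RRA) problem of Liao and Shen, a client accumulates reliability by connecting to distinct facilities. We ask what happens when faults are transient, so that a client may try the same facility again and pay for each attempt. We call this problem RRA with Retries (RRAR).

For metric connection costs, we give a randomized polynomial-time algorithm with expected ratio $O(\min\{1+\log K,\ \log\log n\})$. Here $n$ is the number of sites and clients, and $K$ counts the binary scales of the requirements, capped at the highest reliability. The ratio is constant if all requirements are equal, and also if none is below the highest reliability. Both bounds match the integrality gap of the underlying linear program up to constant factors, even for tree metrics and unweighted clients. When clients have weights written in binary, we prove that the Small Set Expansion Hypothesis makes every constant ratio NP-hard, again on tree metrics.

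**Keywords:** Reliable Resource Allocation, Transient Faults, Approximation Algorithms, Integrality Gap, Hardness of Approximation.

## 1 Introduction

A system can be protected against faults by adding hardware or by repeating failed operations. The Reliable Resource Allocation (RRA) problem (Liao & Shen 2012) models the first remedy. A facility at site $i\in\mathcal F$ costs $f_i$ and has reliability $p_i$. A client $j\in\mathcal C$ has a requirement $r_j$ and pays $c_{ij}$ for each connection to $i$. With $y_i$ facilities at $i$ and $x_{ij}$ connections between $i$ and $j$, the problem is the following integer linear program (ILP).

$$\begin{array}{ll}\text{minimize}&\sum_i f_iy_i+\sum_{i,j}c_{ij}x_{ij}\\ \text{subject to}&\forall j:\ \sum_i p_ix_{ij}\ge r_j\\ &\forall i,j:\ x_{ij}\le y_i\\ &\forall i,j:\ x_{ij},y_i\in\mathbb Z_{\ge0}\end{array}\tag{1}$$

The constraint $x_{ij}\le y_i$ demands a new facility for every connection. This is appropriate when a faulty facility stays faulty. If faults are transient, one facility can take all the attempts of a client, and serving $j$ from $i$ costs $\lceil r_j/p_i\rceil c_{ij}$. The same cost appears when a depot with vehicles of capacity $p_i$ delivers an order of size $r_j$ by direct trips. We call the resulting problem RRA with Retries (RRAR).

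RRAR looks like a small change to metric Uncapacitated Facility Location (UFL), since each distance is only multiplied by a number of attempts. We ask whether it still has a constant-factor approximation. The answer turns on the two assumptions made in the analysis of RRA: that all requirements are equal, and that they are at least the threshold $p_{\max}=\max_ip_i$. Either assumption alone gives RRAR a constant factor. Without both, the constant factor is lost, in the sense made precise below.

**Related Work:** RRA was introduced in (Liao & Shen 2012) and developed in (Liao & Shen 2014). It generalizes the fault-tolerant allocation problem of (Xu & Shen 2009, Yan & Chrobak 2011). For metric UFL, Li (2011) obtained the ratio 1.488, Guha and Khuller (1999) proved a lower bound of 1.463, and a recent preprint reports an algorithm at that threshold (Hajiaghayi et al. 2026). These algorithms need the triangle inequality, which the costs $\lceil r_j/p_i\rceil c_{ij}$ violate by unbounded factors. We know of no earlier study of RRAR. The best ratio we could find in the literature that applies to it is $O(\log n)$, from non-metric UFL (Hochbaum 1982).

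Our algorithms use filtering (Lin & Vitter 1992) and the primal-dual method (Jain & Vazirani 2001). Pruning tight facilities in order of quality follows (Charikar & Panigrahy 2004, Shmoys et al. 2004). Sampling and then forcing a few elements is the quasi-uniform sampling idea of Varadarajan (2010), refined by Chan et al. (2012). Their theorems concern set systems with few shallow cells. We instead construct a small family of sets that approximately represents all clients in an arbitrary metric.

Our lower bounds pass through a priority covering problem in the sense of Chakrabarty et al. (2010). The tree we use follows the recursion of Burling (1965). Weights on that recursion appear in (Walczak 2015), and its connection with on-line games in (Krawczyk & Walczak 2017). Pach and Tardos (2013) proved doubly logarithmic lower bounds for geometric $\varepsilon$-nets. Our hardness reduction starts from a theorem of Manurangsi (2017) under the Small Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer (2010).

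**Our Contributions:** Let $n=|\mathcal F|+|\mathcal C|$. Define the *class* of client $j$ as
$$\kappa_j=\lfloor\log_2\max(1,p_{\max}/r_j)\rfloor,$$
and let $K$ be the number of distinct classes. Either of the two assumptions above gives $K=1$. For metric RRAR we prove three results.

- There is a randomized algorithm with expected ratio $O(\min\{1+\log K,\log\log n\})$. The connection cost always stays within a constant factor of the connection cost of the LP solution (Theorem 1).
- The LP has integrality gap $\Omega(\log K)$ and $\Omega(\log\log n)$, even on trees with unweighted clients (Theorem 2).
- Under SSEH, every constant ratio is NP-hard on trees, provided clients may have weights written in binary (Theorem 3).

We use no result of (Liao & Shen 2012). Section 3 explains why its greedy analysis cannot be carried over.

## 2 The RRAR Problem

The costs $c$ form a metric on $\mathcal F\cup\mathcal C$, in which distinct sites or clients may share a location. We have $f_i\ge0$, $0<p_i\le1$ and $r_j>0$. Client $j$ also has a positive integer weight $w_j$, the number of requests it issues. All numbers are rationals written in binary, and *unweighted* means that every $w_j$ is 1. RRAR is the following ILP.

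$$\begin{array}{ll}\text{minimize}&\sum_i f_iy_i+\sum_{i,j}w_jc_{ij}x_{ij}\\ \text{subject to}&\forall j:\ \sum_i p_ix_{ij}\ge r_j\\ &\forall i,j:\ x_{ij}\le\lceil r_j/p_i\rceil\,y_i\\ &\forall i,j:\ x_{ij}\in\mathbb Z_{\ge0},\ y_i\in\{0,1\}\end{array}\tag{2}$$

Write OPT for its optimum, and put $g_{ij}=c_{ij}\max(1,r_j/p_i)$.

**Lemma 1.** *If $S$ is the set of open sites, the cheapest way to serve one request of $j$ costs between $\min_{i\in S}g_{ij}$ and $2\min_{i\in S}g_{ij}$.*

*Proof.* For the upper bound, use one site and the inequality $\lceil a\rceil\le2\max(1,a)$. For the lower bound, every feasible integral $x$ satisfies $\sum_i\min(1,p_i/r_j)x_{ij}\ge1$, and $c_{ij}=g_{ij}\min(1,p_i/r_j)$. □

The optimum LP of the following program is therefore at most OPT.

$$\begin{array}{ll}\text{minimize}&\sum_i f_iy_i+\sum_{i,j}w_jg_{ij}z_{ij}\\ \text{subject to}&\forall j:\ \sum_iz_{ij}=1\\ &\forall i,j:\ 0\le z_{ij}\le y_i\le1\end{array}\tag{3}$$

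Fix an optimal solution $(y,z)$ with facility cost $F^*$ and connection cost $C^*$. For a set $A$ of sites, write $y(A)=\sum_{i\in A}y_i$. Define
$$T_j=2\sum_ig_{ij}z_{ij},\qquad N_j=\{i:g_{ij}\le T_j\}.$$
Then $\sum_jw_jT_j=2C^*$, and Markov's inequality gives $y(N_j)\ge1/2$.

### 2.1 The Algorithms

Both algorithms output a set of open sites. Each client then makes all its attempts at an open site minimizing $g_{ij}$.

The first algorithm uses the fact that, within one class, the multiplier of a distance essentially depends only on the site. Put
$$\omega_\kappa(i)=\max(1,2^{-\kappa}p_{\max}/p_i),\qquad \sigma_j=\max(1,r_j/p_{\max}).$$
If $r_j\le p_{\max}$, then $r_j\le2^{-\kappa_j}p_{\max}<2r_j$. If $r_j>p_{\max}$, then $\kappa_j=0$. In both cases
$$g_{ij}\le\sigma_j\,\omega_{\kappa_j}(i)\,c_{ij}\le2g_{ij}.\tag{4}$$

Fix a linear order $\preceq$ of the sites by non-increasing reliability, so that $h\preceq i$ implies $\omega_\kappa(h)\le\omega_\kappa(i)$. Put
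$$\bar y=4y,\qquad T'_j=2T_j/\sigma_j,\qquad N'_j=\{i\in N_j:\ \bar y(\{h\in N_j:h\preceq i\})\ge1\}.$$
For a site $i$ and a class $\kappa$, sort the sites $h\preceq i$ by increasing $\omega_\kappa(h)c_{ih}$. Let $A(i,\kappa)$ be the shortest prefix of this list with $\bar y$-mass at least 1, if there is one.

---

**Algorithm 1** Class-by-Class Rounding

**Input:** $\forall i,j: f_i,p_i,c_{ij},r_j$, and the solution $(y,z)$.
**Output:** A set of open sites.

- Step 1: Open each site $h$ independently with probability $\min(1,\bar y_h\ln K)$. Call $i$ *$\kappa$-exposed* if $A(i,\kappa)$ exists and contains no site opened in this step.
- Step 2: For each class $\kappa$ separately, let $\mathcal U$ be the set of clients $j$ of class $\kappa$ for which all sites of $N'_j$ are $\kappa$-exposed.
  - Step 2-a: Start with $\alpha=0$. Call $i$ *tight* if $\sum_{j\in\mathcal U:\,i\in N'_j}\alpha_j=f_i$. Process $\mathcal U$ by non-decreasing $T'_j$, raising $\alpha_j$ until $N'_j$ contains a tight site.
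  - Step 2-b: Scan the tight sites in the order $\preceq$. Keep $i$ unless there are a previously kept $h$ and a client $j'$ with $\alpha_{j'}>0$ and $h,i\in N'_{j'}$. Open the kept sites.

---

The second algorithm works on a multiset $X$ of copies of sites. A copy has the location, cost and reliability of its site. Let $B(v,\rho)=\{h\in X:c_{vh}\le\rho\}$. For $v\in X$ and an integer $s$ with $0\le s\le\log_2|X|$, let $\rho_s(v)$ be the least $\rho\ge0$ with $|B(v,\rho)|\ge2^s$.

Put $k=\lceil\ln n\rceil$. Given $v$ and $s$, let $\beta=2\rho_s(v)/p_v$, and let $o$ be an element of $B(v,2\rho_s(v))$ minimizing $\rho_s$. We define three *witness sets* of $v$, each consisting of $k$ elements of $X$.

| Set | Candidates $h\in X$ | Choose the $k$ with |
|---|---|---|
| $W_1(v,s)$ | $p_h\ge p_v$ and $c_{vh}\le2\rho_s(v)$ | smallest $c_{vh}/p_h$ |
| $W_2(v,s)$ | $p_h\ge p_v$ and $c_{vh}\le2\beta p_h$ | smallest $c_{vh}$ |
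| $W_3(v,s)$ | $p_h\le p_v$ and $c_{oh}\le2\beta p_h$ | largest $p_h$ |

Ties are broken arbitrarily. A set with fewer than $k$ candidates is omitted.

---

**Algorithm 2** Witness Rounding

**Input:** $\forall i,j: f_i,p_i,c_{ij},r_j$, and the solution $(y,z)$.
**Output:** A set of open sites.
**Initialization:** Set $\varphi=3(1+\log_2(24kn))$ and $q=\min(1,\ln(k\varphi)/k)$.

- Step 1: Independently for each $i$, put $\lfloor24ky_i\rfloor$ or $\lceil24ky_i\rceil$ copies of $i$ into $X$, with mean $24ky_i$. For every $j$ with fewer than $3k$ copies of sites of $N_j$ in $X$, open the cheapest site of $N_j$.
- Step 2: Mark each element of $X$ independently with probability $q$, and open the sites of the marked elements.
- Step 3: Open the site of every $v\in X$ that has a witness set with no marked element.

---

**Remark 1.** *Both algorithms run in polynomial time. Since $|X|\le24kn$, each element of $X$ has at most $\varphi=O(\log n)$ witness sets, regardless of the spread of the distances, reliabilities and requirements.*

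### 2.2 The Sampling Analysis

**Lemma 2.** *Algorithm 1 has expected facility cost at most $4(1+\ln K)F^*$ and connection cost at most $24C^*$.*

*Proof.* The set $N_j\setminus N'_j$ has $\bar y$-mass less than 1, while $\bar y(N_j)\ge2$. Hence $\bar y(N'_j)\ge1$.

Step 1 costs at most $4F^*\ln K$ in expectation, and a given site is $\kappa$-exposed with probability at most $e^{-\ln K}=1/K$. In Step 2, each client with $\alpha_j>0$ pays toward at most one kept site. The sites kept for class $\kappa$ therefore cost at most
$$\sum_{j\in\mathcal U}\alpha_j\le\sum_{j\in\mathcal U}\alpha_j\,\bar y(N'_j)\le\sum_{i\ \kappa\text{-exposed}}\bar y_if_i.$$
This has expectation at most $4F^*/K$. Summing over the classes proves the first bound.

Now fix a client $j$ of class $\kappa$ and write $\omega=\omega_\kappa$. By (4), every $i\in N_j$ has $\omega(i)c_{ij}\le T'_j$. We find an open site $h$ with $\omega(h)c_{hj}\le3T'_j$.

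Suppose some $i\in N'_j$ is not $\kappa$-exposed. The sites $h\in N_j$ with $h\preceq i$ have mass at least 1, and they satisfy
$$\omega(h)c_{ih}\le\omega(i)c_{ij}+\omega(h)c_{hj}\le2T'_j.$$
So $A(i,\kappa)$ exists and all its members satisfy $\omega(h)c_{ih}\le2T'_j$. One member $h$ is open, and $\omega(h)c_{hj}\le2T'_j+\omega(i)c_{ij}\le3T'_j$.

Otherwise $j\in\mathcal U$. Let $i\in N'_j$ be tight at the end of the turn of $j$. If $i$ is kept, we are done. If not, take $h\preceq i$ and $j'$ as in Step 2-b. Since $\alpha_{j'}>0$ and $i\in N'_{j'}$, client $j'$ was processed no later than $j$, so $T'_{j'}\le T'_j$. Thus
$$\omega(h)c_{hj}\le\omega(h)c_{hj'}+\omega(i)c_{ij'}+\omega(i)c_{ij}\le3T'_j.$$

By (4), $g_{hj}\le6T_j$. Lemma 1 now bounds the connection cost by $12\sum_jw_jT_j=24C^*$. □

The next lemma is the main step for Algorithm 2. A client constrains both the distance to a site and that distance divided by the site's reliability. We show that a suitable nearby site can recover one of these two bounds from the sizes of its own balls.

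**Lemma 3.** *Let $M$ be the set of elements of $X$ that are copies of sites of $N_j$. If $|M|\ge3k$, then some element of $M$ has a witness set all of whose members $h$ satisfy $g_{hj}\le21T_j$.*

*Proof.* Put $a=T_j$ and $b=T_j/r_j$. For any $\lambda>0$, the inequality $g_{hj}\le\lambda T_j$ is equivalent to $c_{hj}\le\lambda\min(a,bp_h)$. Let $u$ be a least reliable element of $M$. Then
$$c_{uh}\le2\min(a,bp_h)\qquad\text{for all }h\in M.\tag{5}$$
By the triangle inequality through $u$, it suffices to find a witness set whose members satisfy
$$p_h\ge p_u\quad\text{and}\quad c_{uh}\le20\min(a,bp_h).\tag{6}$$

Let $D=\max_{h\in M}c_{uh}\le2a$. Let $s$ be the largest index with $\rho_s(u)\le5D$; it exists because $\rho_0(u)=0$. Write $\rho=\rho_s(u)$. By maximality, $|B(u,5D)|<2^{s+1}$, so any two subsets of this ball of size at least $2^s$ intersect. Hence, for every $x\in X$,
$$B(x,\rho_s(x))\subseteq B(u,5D)\quad\Longrightarrow\quad c_{ux}\le\rho+\rho_s(x).\tag{7}$$
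Call $h\in M$ *inner* if $c_{uh}\le2\rho$, and *outer* otherwise.

*Case 1: at least $k$ elements are inner.* They are candidates for $W_1(u,s)$. By (5), the members of this set have $c_{uh}/p_h\le2b$. They also have $p_h\ge p_u$ and $c_{uh}\le2\rho\le20a$, which gives (6).

In the remaining cases at least $2k$ elements are outer. Let $v$ be an outer element maximizing $c_{uv}/p_v$, and put $\delta=c_{uv}$, so that $2\rho<\delta\le D$. We have $\rho_s(v)\le\delta+\rho\le3\delta/2$. Thus (7) applies to $v$ and gives $\rho_s(v)\ge\delta/2$. Let $\beta$ and $o$ be as defined for $(v,s)$. By (5),
$$\delta\le2\rho_s(v)=\beta p_v\le3\delta\le6\min(a,bp_v).\tag{8}$$
In particular $\beta\le6b$. By the choice of $v$,
$$c_{uh}\le\beta p_h\qquad\text{for every outer }h.\tag{9}$$

*Case 2: at least $k$ outer elements have $p_h\ge p_v$.* By (8) and (9), each of them has $c_{vh}\le\delta+\beta p_h\le2\beta p_h$, so it is a candidate for $W_2(v,s)$. Each also has $c_{vh}\le c_{vj}+c_{hj}\le2a$. The members of $W_2(v,s)$ therefore satisfy $p_h\ge p_v$, $c_{vh}\le2a$ and $c_{vh}\le12bp_h$. Adding $\delta\le2\min(a,bp_v)$ gives (6).

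*Case 3: at least $k$ outer elements have $p_h\le p_v$.* By (8), $u\in B(v,2\rho_s(v))$, so $\rho_s(o)\le\rho$. The ball $B(o,\rho_s(o))$ lies within distance $\delta+3\delta+\delta/2\le5D$ of $u$. Thus (7) gives $c_{uo}\le2\rho$.

Every outer $h$ then has $c_{oh}\le2\rho+c_{uh}\le2c_{uh}\le2\beta p_h$. So at least $k$ outer elements are candidates for $W_3(v,s)$. Consequently, each member $h$ of this set has $p_h\ge p_{h'}$ for some outer $h'$. This gives $p_h\ge p_u$, and by (9),
$$c_{uo}\le2\rho<c_{uh'}\le\beta p_h.$$
Hence $c_{uh}\le c_{uo}+c_{oh}\le3\beta p_h$. Since $\beta\le6b$ and $\beta p_h\le\beta p_v\le6a$, we obtain (6). □

**Lemma 4.** *Algorithm 2 has expected facility cost $O(\log\log n)F^*$ and connection cost at most $84C^*$.*

*Proof.* The number of copies of sites of $N_j$ in $X$ is a sum of independent 0–1 variables with mean at least $12k$. By the Chernoff bound, it is below $3k$ with probability at most $e^{-3k}\le n^{-3}$. The cheapest site of $N_j$ costs at most $F^*/y(N_j)\le2F^*$. So Step 1 costs at most $F^*$ in expectation.

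Given $X$, an element is marked with probability $q$, and it is opened in Step 3 with probability at most $\varphi(1-q)^k\le1/k$. The expected total cost of $X$ is $24kF^*$. Steps 2 and 3 therefore cost at most $24(1+\ln(k\varphi))F^*=O(\log\log n)F^*$ in expectation.

If Step 1 opens no site for $j$, take the element and witness set given by Lemma 3. Either the set has a marked member or the element itself is opened. In every case, some open site $h$ has $g_{hj}\le21T_j$. Lemma 1 bounds the connection cost by $42\sum_jw_jT_j=84C^*$. □

Running both algorithms and keeping the cheaper solution gives our first theorem.

**Theorem 1.** *Metric RRAR has a randomized polynomial-time algorithm that always returns a feasible solution and has expected cost $O(\min\{1+\log K,\log\log n\})\cdot\mathrm{LP}$. If all requirements are equal, or if all are at least $p_{\max}$, Algorithm 1 is a deterministic 24-approximation.*

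### 2.3 The Integrality Gap

Both lower bounds use the following covering problem. A *path instance* is a rooted tree in which every non-root node $u$ has a positive weight $\mu(u)$ and an integer value $\mathrm{val}(u)\in[0,\nu]$, together with $J$ demands. A demand $(x,v,\theta)$ consists of a non-root node $x$, a descendant $v$ of $x$ (possibly $x$ itself), and an integer $\theta\in[0,\nu]$. It defines the set
$$Q=\{u\text{ on the path from }x\text{ to }v:\ \mathrm{val}(u)\le\theta\},$$
which must be nonempty. A *cover* is a set of nodes meeting every such $Q$. Let $\tau$ and $\tau^*$ be the minimum weights of a cover and of a fractional cover.

**Lemma 5.** *Put $\Lambda=4(J+1)$. In time polynomial in $\nu$ and the size of a path instance, one can construct an RRAR instance on a tree metric with*
$$\Lambda\tau\le\mathrm{OPT}\le\Lambda(\tau+1)\qquad\text{and}\qquad\mathrm{LP}\le\Lambda(\tau^*+1).$$

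*Proof.* Let $G=\lceil\Lambda(1+\sum_u\mu(u))\rceil$ and $\Gamma=G^{\nu+1}$. Write $d(u)$ for the depth of $u$. Give each edge from depth $d$ to depth $d+1$ the length $\Gamma^{-d}$. Every non-root node $u$ is a site with
$$f_u=\Lambda\mu(u),\qquad p_u=\Gamma^{-d(u)}G^{-\mathrm{val}(u)}.$$
For a demand $(x,v,\theta)$, attach a client $j$ to $v$ by a new edge of length $\Gamma^{-d(v)}$, and set
$$w_j=\Gamma^{d(x)},\qquad r_j=\Gamma^{-d(x)}G^{-\theta}.$$
Then
$$w_jg_{uj}=c_{uj}\max\big(\Gamma^{d(x)},\ \Gamma^{d(u)}G^{\mathrm{val}(u)-\theta}\big).$$

If $u$ lies on the path from the root to $v$, then $\Gamma^{-d(u)}\le c_{uj}\le2\Gamma^{-d(u)}$. Hence $w_jg_{uj}\le2$ when $u\in Q$, and $w_jg_{uj}\ge G$ when $d(u)<d(x)$ or $\mathrm{val}(u)>\theta$. For any other $u$, the path from $j$ to $u$ uses the edge above $u$. So $c_{uj}\ge\Gamma^{1-d(u)}$ and $w_jg_{uj}\ge\Gamma G^{-\nu}=G$.

By Lemma 1, opening a cover gives connection cost at most $4J$, and opening any other set gives connection cost at least $G\ge\Lambda\tau$. This proves the bounds on OPT. A fractional cover gives a solution of (3) with connection cost at most $2J$. All the numbers have polynomially many bits. □

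We now build a path instance in which every demand has $k$ nodes but every cover has a constant fraction of the total weight. From here on, $k$ is a free parameter. Define sets of words over the positive integers by
$$\mathcal T_0=\{\text{empty word}\},\qquad\mathcal T_\ell=\mathcal T_{\ell-1}\cup\{x\,\ell\,x':x,x'\in\mathcal T_{\ell-1}\}.$$
The set $\mathcal T_\ell$ is closed under prefixes, so it is a tree rooted at the empty word. It has fewer than $2^{2^\ell}$ nodes and depth less than $2^\ell$.

Let $\pi_0$ be concentrated on the empty word. To sample from the distribution $\pi_\ell$, draw $x,x'$ independently from $\pi_{\ell-1}$ and toss a fair coin. Output $x$ on heads and $x\ell x'$ on tails. Give the nonempty words the weights
$$\mu_\ell(x)=\tfrac12\mu_{\ell-1}(x),\qquad\mu_\ell(x\ell)=\pi_{\ell-1}(x),\qquad\mu_\ell(x\ell x')=\tfrac12\pi_{\ell-1}(x)\mu_{\ell-1}(x'),$$
where $x$ is nonempty in the first formula and $x'$ in the third. By induction the total weight is $\ell$.

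Write $\lambda(u)$ for the last letter of $u$. An *$m$-chain* is a sequence $u_1,\dots,u_m$ of nonempty words, each a proper prefix of the next, such that for every $i<m$:

- $\lambda(u_{i+1})>\lambda(u_i)$, and
- every node strictly between $u_i$ and $u_{i+1}$ has last letter at most $\lambda(u_i)$.

Thus a chain lists the successive record letters on a downward path. Let $\mathrm{val}(u)$ be the length of the longest nonempty proper prefix $u'$ of $u$ with $\lambda(u')\ge\lambda(u)$, or 0 if there is none. A node $u$ on the path from $u_1$ to $u_m$ then satisfies
$$u\in\{u_1,\dots,u_m\}\iff\mathrm{val}(u)\le|u_1|-1.\tag{10}$$

**Lemma 6.** *If $\ell=64k$, every set $S$ of nonempty words that meets all $k$-chains of $\mathcal T_\ell$ has $\mu_\ell(S)\ge\ell/8$.*

*Proof.* Say that a chain $u_1,\dots,u_m$ is *live at* a word $v$ if $u_m$ is a prefix of $v$ and every later letter of $v$ is at most $\lambda(u_m)$. Let $M_S(v)$ be the greatest length of a chain that is live at $v$ and avoids $S$, or 0 if there is none.

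For a bounded non-negative integer random variable $Z$, define
$$\Phi(Z)=\sum_{t\ge1}\psi(\Pr[Z\ge t]),\qquad\psi(q)=3q-q^2.$$
Since $\psi'\ge1$ on $[0,1]$, a pointwise inequality $Z\ge Z'$ implies $\Phi(Z)\ge\Phi(Z')+\mathbb E[Z-Z']$. We claim that for every $\ell$ and every $S$,
$$\Phi(M_S(v))\ge\frac\ell{16}-\frac{\mu_\ell(S)}4,\qquad v\sim\pi_\ell.\tag{11}$$

The claim is trivial for $\ell=0$. For $\ell\ge1$, generate $v$ from $x$, $x'$ and the coin. Let $S_x$ be the set of nonempty words $u$ with $x\ell u\in S$, and put
$$A=M_S(x),\qquad A'=M_{S_x}(x'),\qquad\sigma=\Pr[x\ell\in S].$$
Let $Z'$ equal $A$ on heads and $A'$ on tails. A chain live at $x'$ gives a chain live at $x\ell x'$. A chain live at $x$ can be extended by $x\ell$, and the extension is live at $x\ell x'$. Therefore
$$M_S(v)\ge Z'+\mathbf 1[\text{tails},\ x\ell\notin S,\ A'\le A].\tag{12}$$

Put $q_t=\Pr[A\ge t]$ and $q_t(x)=\Pr[A'\ge t\mid x]$. Let $R_t$ equal $q_t$ on heads and $q_t(x)$ on tails. Then $\Pr[Z'\ge t]=\mathbb ER_t$, and
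$$\psi(\mathbb ER_t)=\mathbb E\psi(R_t)+\operatorname{Var}R_t,\qquad\operatorname{Var}R_t\ge\tfrac14\mathbb E_x(q_t-q_t(x))^2.$$
Let $\Delta=\mathbb E_x|q_{A+1}-q_{A+1}(x)|$, noting that $A$ is a function of $x$. Sum over $t$, and for each $x$ keep only the square with $t=A+1$. Jensen's inequality gives
$$\Phi(Z')\ge\tfrac12\Phi(A)+\tfrac12\mathbb E_x\Phi(A'\mid x)+\tfrac14\Delta^2.\tag{13}$$

The quantity $\mathbb E_xq_{A+1}$ is the probability that an independent copy of $A$ exceeds $A$, so it is at most $1/2$. Hence $\Pr[A'>A]\le1/2+\Delta$, and
$$\eta:=\Pr[x\ell\notin S,\ A'\le A]\ge\tfrac12-\Delta-\sigma.$$
By (12) and (13), $\Phi(M_S(v))$ exceeds $\frac12\Phi(A)+\frac12\mathbb E_x\Phi(A'\mid x)$ by at least
$$\frac{\Delta^2}4+\frac\eta2\ge\frac{\Delta^2+\eta}4\ge\frac{\Delta^2-\Delta+1/2-\sigma}4\ge\frac1{16}-\frac\sigma4.$$
Apply the induction hypothesis to $S\cap\mathcal T_{\ell-1}$ and to each $S_x$. Since
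$$\mu_\ell(S)=\tfrac12\mu_{\ell-1}(S\cap\mathcal T_{\ell-1})+\tfrac12\mathbb E_x\mu_{\ell-1}(S_x)+\sigma,$$
this proves (11).

If $S$ meets every $k$-chain, then $M_S<k$ everywhere, so $\Phi(M_S(v))\le2k$. By (11), $\mu_\ell(S)\ge\ell/4-8k=\ell/8$. □

**Theorem 2.** *For every $k\ge1$ there is an unweighted RRAR instance on a tree metric with $\mathrm{OPT}/\mathrm{LP}\ge k/9$, $K\le2^{64k}$ and $\log\log n=O(k)$. Thus the worst-case integrality gap of (3) is $\Theta(\log\log n)$ in terms of $n$ and $\Theta(1+\log K)$ in terms of $K$.*

*Proof.* Take $\mathcal T_\ell$ with $\ell=64k$, and one demand $(u_1,u_k,|u_1|-1)$ for each $k$-chain. By (10), the set of this demand is the chain itself. Giving every node the fraction $1/k$ shows that $\tau^*\le64$, while Lemma 6 gives $\tau\ge8k$. Lemma 5 yields the gap $8k/65\ge k/9$.

A requirement depends only on $|u_1|$, so $K\le2^\ell$. We have $J\le|\mathcal T_\ell|^2$, so $\log G=O(2^\ell)$. Both $\nu$ and the depth are at most $2^\ell$, so $\log w_j=O(8^\ell)$. Replacing each client $j$ by $w_j$ unweighted copies preserves OPT and LP, and gives $\log\log n=O(\ell)$. The upper bounds follow from Theorem 1. □

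**Remark 2.** *The lower bound also holds for the continuous relaxation of (2). Setting $x_{ij}=\lceil r_j/p_i\rceil z_{ij}$ turns a solution of (3) into a solution of that relaxation with at most twice the cost.*

### 2.4 The Hardness of Approximation

SSEH states that for every $\eta>0$ there is a $\gamma>0$ making the following problem NP-hard. Given a regular edge-weighted graph, distinguish whether some set containing a $\gamma$ fraction of the vertices has edge expansion at most $\eta$, or every such set has expansion at least $1-\eta$. We use SSEH only through the following result.

**Lemma 7** (Manurangsi 2017, Lemma 9)**.** *Assume SSEH. For every $\delta>0$, given a bipartite graph with sides $L,R$ of size $N$, it is NP-hard to distinguish these cases.*

- *Yes: the graph contains a complete bipartite subgraph with $(1/2-\delta)N$ vertices on each side.*
- *No: the graph contains no complete bipartite subgraph with $\delta N$ vertices on each side.*

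Say that $a\in L^m$ and $e\in R^m$ *conflict* if $a_i$ and $e_i$ are non-adjacent for every coordinate $i$.

**Lemma 8.** *In the No case, let $Z\subseteq L^m$ have density at least $m\delta$. Then all but at most an $m\delta$ fraction of $R^m$ conflict with some member of $Z$.*

*Proof.* For $m=1$, the vertices conflicting with no member of $Z$ form a complete bipartite graph with $Z$, so there are fewer than $\delta N$ of them.

For $m>1$, let $L'$ be the set of first coordinates whose fiber in $Z$ has density at least $(m-1)\delta$. The density of $L'$ is at least $\delta$. All but a $\delta$ fraction of the choices of $e_1$ therefore conflict with some $a_1\in L'$. For each such $e_1$, apply induction to the fiber of $a_1$. □

The reduction labels the nodes of $\mathcal T_\ell$ and adds a *guard* to every demand. In the Yes case, a light set of guards covers all the demands missed by a light set of labeled nodes. In the No case, guards are of little help and Lemma 6 applies.

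Fix an integer $t\ge1$. Put $k=t3^t+1$, $\ell=64k$ and $m=t(k-1)$. Let $J_0$ be the number of $k$-chains in $\mathcal T_\ell$, and set $\delta=1/(6mJ_0)$. All these are constants depending only on $t$. From a graph as in Lemma 7, build the following path instance.

- *Labeled nodes.* A labeled node is a word $u\in\mathcal T_\ell$ with an element of $L^t$ attached to each of its letters. These nodes form a tree under the prefix order. The *label* of a non-root node is the element attached to its last letter. Its value is $\mathrm{val}(u)$, and its weight is $\mu_\ell(u)/N^{t|u|}$.
- *Guards.* Subdivide the edge above each non-root labeled node by $E=N^m$ guards, one for each tuple $(e_2,\dots,e_k)\in(R^t)^{k-1}$. Each guard has $1/E$ times the weight of that node. If the node's word has length $d$, the $a$-th guard from the top has value $d-1+a/(E+1)$.
- *Demands.* Consider labeled nodes $u_1,\dots,u_k$ on a downward path whose words form a $k$-chain. Let $\gamma$ be a guard of $u_1$ with tuple $(e_2,\dots,e_k)$. If $e_i$ conflicts with the label of $u_i$ for every $i\ge2$, add the demand $(\gamma,u_k,\mathrm{val}(\gamma))$.

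Every guard below $\gamma$ has a larger value than $\gamma$. By (10), the set of this demand is therefore exactly $\{\gamma,u_1,\dots,u_k\}$. Multiplying all values and thresholds by $E+1$ makes them integers. The labeled nodes have total weight $\ell$, as do the guards. For fixed $t$, the instance size and $\nu$ are polynomial in $N$.

**Lemma 9.** *In the Yes case, $\tau\le2(2/3)^t\ell$. In the No case, $\tau\ge\ell/32$.*

*Proof.* In the Yes case, let $L_0,R_0$ be the sides of the complete bipartite subgraph. Each has density at least $1/3$. Select the labeled nodes with label in $(L\setminus L_0)^t$. Their weight is at most $(2/3)^t\ell$. Also select the guards for which no $e_i$ lies in $R_0^t$. Their weight is at most $(1-3^{-t})^{k-1}\ell\le e^{-t}\ell\le(2/3)^t\ell$.

If the guard of a demand is not selected, some $e_i$ lies in $R_0^t$. The label of $u_i$ conflicts with $e_i$, so it lies in $(L\setminus L_0)^t$, and $u_i$ is selected. We have therefore found a cover.

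In the No case, suppose that a cover $S$ has weight less than $\ell/32$. Call a labeled node *blocked* if it lies in $S$, or if more than half of its guards do. The blocked nodes have total weight less than $\ell/16$.

Choose an independent uniform label for every nonempty word of $\mathcal T_\ell$. Map each word to the labeled node that carries the labels of its prefixes. The image of a word is uniform among its labeled versions. So the expected $\mu_\ell$-weight of the words with blocked images is less than $\ell/16$. With probability at least $1/2$ this weight is less than $\ell/8$, and then Lemma 6 gives a $k$-chain with no blocked image.

It follows that some fixed chain of words $u_1,\dots,u_k$ has no blocked image with probability at least $1/(2J_0)$. Fix the labels of all words other than $u_2,\dots,u_k$ so that the conditional probability is still at least $1/(2J_0)$. The image of $u_1$ is now determined, and it is not blocked. The labelings of $u_2,\dots,u_k$ that leave the whole chain unblocked form a set $Z\subseteq L^m$ of density at least $1/(2J_0)\ge m\delta$.

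By Lemma 8, all but at most a $1/6$ fraction of the guards of the image of $u_1$ conflict with a member of $Z$. At least half of these guards lie outside $S$. So some guard outside $S$ conflicts with a member of $Z$, and together they give a demand that $S$ misses. This is a contradiction. □

Apply Lemma 5 to this instance. In the Yes case, $\mathrm{OPT}\le\Lambda(2(2/3)^t\ell+1)$. In the No case, $\mathrm{OPT}\ge\Lambda\ell/32$. The ratio of the second bound to the first tends to infinity with $t$, which proves our last theorem.

**Theorem 3.** *Assume SSEH. For every constant $\rho\ge1$, it is NP-hard to approximate RRAR within a factor $\rho$ when client weights are written in binary, even on tree metrics.*

## 3 Discussions

The multiplier $1/p_i$ already affects the analysis of RRA itself. The proof of Lemma 5 in (Liao & Shen 2012) considers a client $j$ and an open facility $i'$ to which $j$ is not yet connected. It bounds $p_i$ times the current time by $c_{i'j}$, where $i$ is another site. The algorithm there gives this bound only with $p_{i'}$ in place of $p_i$.

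The difference matters. Take a star with $N$ leaves at distance $1/N$ from its center, and put a site with $p=f=1$ at the center. At leaf $j$, put a client with $r_j=1$ and a site with $p=1/N$ and $f=1/(Nj)$. In the algorithm of that paper, client $j$ alone pays for $N$ facilities at its own leaf at time $1/j$. At a time $t\in(0,1]$, at most $1/t$ clients remain, and each offers less than $t$ to the center, which therefore never opens. The algorithm pays $\sum_{j\le N}1/j$, whereas opening the center costs 2 in total. All requirements equal $p_{\max}$, so the ratio 3.722 stated there does not hold for arbitrary reliabilities. Our Lemma 2 avoids this difficulty by redirecting clients only toward sites that are at least as reliable.

For RRAR, the threshold $p_{\max}$ has a quantitative role. Since $K\le1+\log_2\max(1,p_{\max}/\min_jr_j)$, the ratio in Theorem 1 grows only doubly logarithmically as requirements fall below it.

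Two questions remain. First, Theorem 3 excludes constant ratios under SSEH, but it does not give hardness of order $\log\log n$. Second, its reduction uses exponentially large client weights. For unweighted clients, Theorem 2 excludes a constant ratio relative to (3), but we do not know whether another method can achieve one.
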